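\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{A classification of the stationary processes having \\ two Lamperti transforms with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The adapted absolute-moment method estimates a stationary model by looking for a Lamperti transform of the data which has stationary increments. We determine which stationary processes have two such transforms. The two transforms must share their Hurst exponent $H\in(0,1)$ and have opposite time contractions. If $H\neq 1/2$, we prove that the process is then a delampertized fractional Brownian motion, up to an independent random factor. We assume neither Gaussianity, nor finite moments, nor that the two transforms have the same law. In particular, when $H\neq1/2$, every other self-similar process with stationary increments is time-irreversible once delampertized. If $H=1/2$, this rigidity fails, and we show that the integrable solutions correspond one-to-one to the invariant random holomorphic functions of weight three on the half-plane.
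\end{abstract}

\section{Introduction}

Let $H\in(0,1)$. The standard fractional Brownian motion (fBm) $B$ of Hurst exponent $H$~\cite{MvN} is the centred Gaussian process such that
\begin{equation}\label{eq:cov}
\E[B_tB_s]=\frac12\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right).
\end{equation}
It is self-similar and its increments are stationary. Self-similar and stationary processes are linked by the Lamperti transform~\cite{Lamperti,FBA}, which we write with a time contraction $\theta$, as in~\cite{Garcin2019,Garcin}:
$$(\mathcal L_{H,\theta}Y)_t=t^HY_{\ln(t)/\theta},\qquad (\mathcal L^{-1}_{H,\theta}X)_t=e^{-H\theta t}X_{e^{\theta t}},$$
with $(\mathcal L_{H,\theta}Y)_0=0$. The stationary process $\mathcal L^{-1}_{H,\theta}B$ is the delampertized fBm. For $H=1/2$, it is an Ornstein-Uhlenbeck process.

All the Lamperti transforms of a stationary process are self-similar, but few of them have stationary increments. Garcin proved that, for a delampertized fBm and among positive time contractions, only the true parameters give stationary increments~\cite[Theorem 1]{Garcin}. His adapted absolute-moment (AAM) method relies on this fact. He also uses the transformed series to check the specification of the model, under the proviso that its increments are Gaussian.

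Nothing prevents $\theta$ from being negative: this amounts to reading the series backward before transforming it. A stationary Gaussian process is reversible, so the delampertized fBm has a second transform with stationary increments, of parameters $(H,-\theta)$. We ask the converse question: \emph{which stationary processes have two different Lamperti transforms with stationary increments?}

One could expect many such processes. Indeed, all the self-similar processes with stationary increments and finite variance share the covariance~\eqref{eq:cov}, up to a factor, so that second moments raise no obstruction. Our main result, Theorem~\ref{th:rigid}, states that for $H\neq1/2$ the delampertized fBm and its scale mixtures are nevertheless the only solutions. Gaussianity is thus a conclusion instead of a proviso. The exponent $H=1/2$ is a true exception, which we describe in Theorem~\ref{th:half}.

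Several earlier works are close to this question. The invariance of the fBm under the time inversion $t^{2H}B_{1/t}$ is classical. The projective invariance of the Brownian motion goes back to L\'evy; Takenaka gave a pathwise version of it and related it to the discrete series of $SL_2(\R)$~\cite{Takenaka}, and Jorgensen, Neeb, and \'Olafsson extended L\'evy's principle to the fBm~\cite{JNO}. These works start from a Gaussian process and derive its symmetries. Cellarosi and Marklof obtained from quadratic Weyl sums a non-Gaussian process which has the scaling, the stationary increments, and the time inversion of the Brownian motion~\cite[Theorem 1.4]{CM}. The existence of non-Gaussian solutions for $H=1/2$ is therefore due to them. We show that their example has no analogue for any other exponent, and we find all its integrable analogues for $H=1/2$. Some characterizations avoid the Gaussian assumption by means of a martingale property, for the fBm~\cite{MV}, or of a Markov property, for the Brownian bridge~\cite{BPR}. We use no assumption on conditional laws. Finally, Weiss showed that reversibility essentially singles out the Gaussian case among ARMA processes~\cite{Weiss}. Theorem~\ref{th:rigid} contains a result of the same kind, in a class where no linear representation is available. To our knowledge, it is new even when all the moments are finite.

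We first identify the possible parameters, then we treat the cases $H\neq1/2$ and $H=1/2$, and we finish with the consequences for model specification. The proofs are gathered in the appendices.

\section{Forward and backward transforms}

Processes are real-valued, stationarity is meant in the strict sense, and $\eqd$ denotes the equality of finite-dimensional distributions. A process $(X_t)_{t\geq0}$ with $X_0=0$ has stationary increments if $(X_{s+t}-X_s)_{t\geq0}\eqd(X_t)_{t\geq0}$ for all $s\geq0$. If it is also $H$-self-similar, it is continuous in probability. By Kolmogorov's theorem, it then has a \emph{two-sided extension} $(X_t)_{t\in\R}$, unique in law, which is self-similar with stationary increments.

Let $Y$ be a stationary process. We say that a pair $(H,\theta)\in(0,1)\times(\R\setminus\{0\})$ is \emph{admissible} for $Y$ if $\mathcal L_{H,\theta}Y$ has stationary increments. If $X=\mathcal L_{H,\theta}Y$ is the forward transform, the backward transform is
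$$\widetilde X_t=(\mathcal L_{H,-\theta}Y)_t=t^{2H}X_{1/t}.$$
The following preliminary result shows that it is the only other candidate.

\begin{thm}\label{th:param}
Let $Y$ be stationary, with $\PP(Y_0\neq0)>0$. If $(H,\theta)$ and $(H',\theta')$ are distinct admissible pairs, then $(H',\theta')=(H,-\theta)$. In this case, the two-sided extension of $X=\mathcal L_{H,\theta}Y$ satisfies
\begin{equation}\label{eq:reverse}
(\widetilde X_t)_{t\geq0}\eqd(X_{-t})_{t\geq0}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:param}. It is a version in law of the small-scale expansion of the variance used in~\cite{Garcin}.

\section{Processes with two admissible pairs}

\subsection{Fractional case}

\begin{thm}\label{th:rigid}
Let $Y$ be a stationary process with an admissible pair $(H,\theta)$, where $H\neq1/2$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $Y$ has another admissible pair;
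\item[(ii)] $Y$ is reversible, that is $(Y_{-t})_{t\in\R}\eqd(Y_t)_{t\in\R}$;
\item[(iii)] $Y\eqd\sigma\,\mathcal L^{-1}_{H,\theta}B$, where $B$ is a standard fBm of Hurst exponent $H$ and $\sigma\geq0$ is a random variable independent of $B$.
\end{itemize}
\end{thm}

In other words, if $X$ is $H$-self-similar on the half-line, with $H\neq1/2$, and if $X_t$ and $t^{2H}X_{1/t}$ both have stationary increments, then $X\eqd\sigma B$.

The proof is in Appendix~\ref{app:rigid}. Its idea is the following. One can pin the process to zero at both ends of an interval $[a,b]$, using the forward transform for the left end and the backward transform for the right end. The two operations can be applied in either order, and the two resulting bridges have the same law. When $H=1/2$, they are the same path, and we learn nothing. Otherwise, they differ. When $b/a$ is large, their difference is a small coupling between the scales $a$ and $b$, and the fact that this coupling leaves the law unchanged gives a Gaussian integration by parts formula in certain directions. These directions turn out to be enough.

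Since $\sigma$ is arbitrary, $Y$ may have no finite moment. An important part of the proof is thus to show that the expectations in this formula exist, and then that each ergodic component has a finite variance.

\subsection{Brownian case}

We now take $H=1/2$, so that $\widetilde X_t=tX_{1/t}$. A random holomorphic function $\Psi$ on the half-plane $\{\im z>0\}$ is said to be \emph{invariant of weight} $k\in\mathbb N$ if
$$(cz+d)^{-k}\,\Psi\left(\frac{az+b}{cz+d}\right)\eqd\Psi(z),$$
as processes in $z$, for all real $a,b,c,d$ such that $ad-bc=1$.

\begin{thm}\label{th:half}
Let $(X_t)_{t\in\R}$ be $1/2$-self-similar with stationary increments. Then $(tX_{1/t})_{t>0}$, extended by $0$ at the origin, has stationary increments if and only if
\begin{equation}\label{eq:global}
(tX_{-1/t})_{t\neq0}\eqd(X_t)_{t\neq0}.
\end{equation}
Moreover, the formulas
\begin{equation}\label{eq:eichler}
X_t=\re\int_0^\infty y\left[\Psi(iy)-\Psi(t+iy)\right]dy,\qquad \Psi(z)=\frac{2}{i\pi}\int_\R\frac{X_t}{(t-z)^3}\,dt
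\end{equation}
define reciprocal bijections between:
\begin{itemize}
\item the laws of the $1/2$-self-similar processes with stationary increments which satisfy~\eqref{eq:global} and $\E|X_1|<\infty$;
\item the laws of the random holomorphic functions which are invariant of weight $3$ and satisfy $\E|\Psi(i)|<\infty$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:half}. The underlying action of $SL_2(\R)$ on paths is the one introduced by Takenaka for the Brownian motion~\cite{Takenaka}. The first formula in~\eqref{eq:eichler} is an Eichler integral~\cite{Eichler}.

Here is a simple example. Let $\Psi_1$ be the hyperbolic Gaussian analytic function~\cite{HKPV}, which is centred and such that
$$\E\left[\Psi_1(z)\overline{\Psi_1(w)}\right]=\frac{i}{z-\bar w},\qquad \E[\Psi_1(z)\Psi_1(w)]=0.$$
This covariance shows that $\Psi_1$ is invariant of weight $1$, so that $\Psi=\Psi_1^3$ is invariant of weight $3$. Let $X$ be given by~\eqref{eq:eichler} and let $Y=\mathcal L^{-1}_{1/2,\theta}X$. Both $(1/2,\theta)$ and $(1/2,-\theta)$ are admissible. In addition:
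\begin{itemize}
\item $Y$ is a non-zero process of the third Wiener chaos. It is not Gaussian, all its moments are finite, and its covariance is that of an Ornstein-Uhlenbeck process.
\item $Y$ is mixing, as a factor of the Gaussian flow $\Psi_1\mapsto\lambda^{1/2}\Psi_1(\lambda\,\cdot)$, whose correlations tend to zero. Being ergodic and not Gaussian, it is not a scale mixture of Ornstein-Uhlenbeck processes.
\item $Y$ is reversible. Indeed, $\overline{\Psi_1(-\bar z)}\eqd\Psi_1(z)$, so that $(X_{-t})\eqd(X_t)$, and~\eqref{eq:reverse} gives $\widetilde X\eqd X$ on the half-line.
\end{itemize}
Thus, for $H=1/2$, neither (i) nor (ii) implies (iii) in Theorem~\ref{th:rigid}.

\section{Consequences for model specification}

If $(H,\theta)$ is admissible, then $\E|X_{t+\tau}-X_t|^k=\tau^{kH}\E|X_1|^k$. The theoretical log-log plot of the AAM method is therefore affine, with the expected slope, for every order $k$ at which it is defined. This holds whether or not $X$ is an fBm. The backward transform removes this ambiguity.

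\begin{cor}\label{cor:spec}
Let $Y$ be stationary and ergodic, let $H\in(0,1)\setminus\{1/2\}$, and let $\theta>0$. Then $Y$ has the law of a constant multiple of $\mathcal L^{-1}_{H,\theta}B$ if and only if $\mathcal L_{H,\theta}$ yields stationary increments when applied both to $(Y_t)$ and to $(Y_{-t})$.
\end{cor}

Indeed, in Theorem~\ref{th:rigid}, $\sigma^2$ is the limit of the time averages of $Y_t^2$, so it is constant if $Y$ is ergodic.

The usual non-Gaussian alternatives to the fBm illustrate this result. Hermite processes of order at least two and linear fractional stable motions of index $\alpha<2$~\cite{EM} are built from a Brownian or a stable L\'evy motion by a map which commutes with dilations. Their delampertized versions are thus ergodic. When $H\neq1/2$, these versions are consequently irreversible, and they have exactly one admissible pair. For them, the law identifies the sign of $\theta$, which no covariance can do.

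Corollary~\ref{cor:spec} concerns the joint laws of the increments. We do not claim that the laws of single increments, which are all that the absolute moments see, are sufficient.

\section{Conclusion}

A non-zero stationary process has at most two Lamperti transforms with stationary increments and Hurst exponent in $(0,1)$. When it has two and $H\neq1/2$, it is a scale mixture of delampertized fBms. When $H=1/2$, the solutions are characterized by the symmetry~\eqref{eq:global}, and the integrable ones come from the invariant random holomorphic functions of weight three. The Ornstein-Uhlenbeck process is thus the only delampertized fBm which its forward and backward transforms fail to identify among ergodic processes.

\begin{thebibliography}{99}

\bibitem{BPR}
N.~Berestycki, E.~Powell, and G.~Ray.
\newblock A characterisation of the {G}aussian free field.
\newblock {\em Probability theory and related fields}, 176:1259--1301, 2020.

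\bibitem{CM}
F.~Cellarosi and J.~Marklof.
\newblock Quadratic {W}eyl sums, automorphic functions and invariance principles.
\newblock {\em Proceedings of the London mathematical society}, 113(6):775--828, 2016. arXiv:1501.07661.

\bibitem{Eichler}
M.~Eichler.
\newblock Eine {V}erallgemeinerung der {A}belschen {I}ntegrale.
\newblock {\em Mathematische Zeitschrift}, 67:267--298, 1957.

\bibitem{EM}
P.~Embrechts and M.~Maejima.
\newblock {\em Selfsimilar processes}.
\newblock Princeton university press, 2002.

\bibitem{FBA}
P.~Flandrin, P.~Borgnat, and P.-O. Amblard.
\newblock From stationarity to self-similarity, and back: variations on the {L}amperti transformation.
\newblock In {\em Processes with long-range correlations}, pages 88--117. Springer, 2003.

\bibitem{Garcin2019}
M.~Garcin.
\newblock Hurst exponents and delampertized fractional {B}rownian motions.
\newblock {\em International journal of theoretical and applied finance}, 22(5), 2019.

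\bibitem{Garcin}
M.~Garcin.
\newblock A comparison of maximum likelihood and absolute moments for the estimation of {H}urst exponents in a stationary framework.
\newblock arXiv:2003.02566, 2020.

\bibitem{HKPV}
J.B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag.
\newblock {\em Zeros of {G}aussian analytic functions and determinantal point processes}.
\newblock American mathematical society, 2009.

\bibitem{JNO}
P.~Jorgensen, K.-H. Neeb, and G.~\'Olafsson.
\newblock Reflection negative kernels and fractional {B}rownian motion.
\newblock {\em Symmetry}, 10(6):191, 2018. arXiv:1805.02593.

\bibitem{Lamperti}
J.~Lamperti.
\newblock Semi-stable stochastic processes.
\newblock {\em Transactions of the American mathematical society}, 104(1):62--78, 1962.

\bibitem{MvN}
B.~Mandelbrot and J.~van Ness.
\newblock Fractional {B}rownian motions, fractional noises and applications.
\newblock {\em SIAM review}, 10(4):422--437, 1968.

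\bibitem{Mautner}
F.I. Mautner.
\newblock Geodesic flows on symmetric {R}iemann spaces.
\newblock {\em Annals of mathematics}, 65(3):416--431, 1957.

\bibitem{MV}
Y.~Mishura and E.~Valkeila.
\newblock An extension of the {L}\'evy characterization to fractional {B}rownian motion.
\newblock {\em Annals of probability}, 39(2):439--470, 2011.

\bibitem{Stein}
C.M. Stein.
\newblock Estimation of the mean of a multivariate normal distribution.
\newblock {\em Annals of statistics}, 9(6):1135--1151, 1981.

\bibitem{Takenaka}
S.~Takenaka.
\newblock On pathwise projective invariance of {B}rownian motion, {I} and {II}.
\newblock {\em Proceedings of the Japan academy, series A}, 64, 1988.

\bibitem{Varadarajan}
V.S. Varadarajan.
\newblock Groups of automorphisms of {B}orel spaces.
\newblock {\em Transactions of the American mathematical society}, 109(2):191--220, 1963.

\bibitem{Weiss}
G.~Weiss.
\newblock Time-reversibility of linear stochastic processes.
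\newblock {\em Journal of applied probability}, 12(4):831--836, 1975.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:param}}\label{app:param}

\begin{proof}
Let $Z=\mathcal L_{H',\theta'}Y$, $a=\theta/\theta'$, and $h=H'-aH$, so that $Z_t=t^hX_{t^a}$. For $u\geq0$ and $\eps>0$,
$$\frac{Z_{1+\eps u}-Z_1}{\eps^H}=\frac{(1+\eps u)^h-1}{\eps^H}X_{(1+\eps u)^a}+\frac{X_{(1+\eps u)^a}-X_1}{\eps^H}.$$
When $\eps\to0$, the first term on the right tends to zero in probability, because $H<1$. As a process in $u$, the second term has the law of the two-sided extension of $X$ at the times $((1+\eps u)^a-1)/\eps$, which tend to $au$. The left-hand side has the law of $\eps^{H'-H}Z$. Therefore $(\eps^{H'-H}Z_u)_{u\geq0}$ converges to $(X_{au})_{u\geq0}$ in finite-dimensional distributions.

For $u=1$, this shows that $\eps^{H'-H}|Y_0|$ converges in law to $|a|^H|Y_0|$. As $\PP(Y_0\neq0)>0$, we get $H'=H$ and then $|a|=1$. The pairs being distinct, $a=-1$, and the convergence above is~\eqref{eq:reverse}.
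\end{proof}

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}

Stationary Gaussian processes are reversible, so (iii) implies (ii). Under (ii), the pair $(H,-\theta)$ is admissible, which gives (i). We now assume (i), and we discard the trivial case $Y=0$. By Theorem~\ref{th:param}, $X$ and $\widetilde X$ are both $H$-self-similar with stationary increments, an assumption which is symmetric in $X$ and $\widetilde X$. We have to prove that $X\eqd\sigma B$. We write $p=2H\in(0,2)\setminus\{1\}$ and we work with measurable versions of the processes.

\subsection{Reduction to the ergodic case}

We use Mautner's argument~\cite{Mautner}. Let $\nu$ be the law of the restriction of $X$ to the positive rationals. For positive rationals $\lambda$ and $s$, consider the following maps of $\R^{\mathbb Q_{>0}}$:
$$D_\lambda x(t)=\lambda^{-H}x(\lambda t),\qquad T_sx(t)=x(t+s)-x(s),\qquad Jx(t)=t^px(1/t).$$
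The measure $\nu$ is invariant under $D_\lambda$, $T_s$, and $JT_sJ$.

Let $A$ be a Borel set invariant under all the $D_\lambda$. Since $D_\lambda T_{\lambda s}=T_sD_\lambda$, the number $\nu(A\triangle T_s^{-1}A)$ does not depend on $s$. It also tends to zero with $s$. Indeed, $T_s$ preserves $\nu$, $T_sx\to x$ in probability, and $\ind_A$ can be approximated in $L^1(\nu)$ by bounded continuous functions. Hence $A$ is $T_s$-invariant up to a null set. Since $JD_\lambda=D_{1/\lambda}J$, the same argument applied to $\widetilde X$ shows that $A$ is $JT_sJ$-invariant up to a null set. Thus $\nu(A\cap\cdot)$ is invariant under all these maps.

By the ergodic decomposition theorem for countable groups~\cite{Varadarajan}, almost all the conditional laws of $\nu$ given the $\sigma$-field of these sets $A$ are invariant and ergodic under $(D_\lambda)$. By the above, almost all of them are also invariant under the countably many maps $T_s$ and $JT_sJ$. Under such a law, $x(t)-x(s)$ is distributed as $(t-s)^Hx(1)$ for $s<t$. The process thus extends to real times by continuity in probability, with all its invariances. It is therefore enough to prove that $X\eqd(\E X_1^2)^{1/2}B$, with $\E X_1^2<\infty$, when $X$ is ergodic under dilations. The general case follows by integrating over the components.

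From now on, $X$ is ergodic under dilations. By the mean ergodic theorem, if $f(X)$ is an integrable function of finitely many values of $X$ and $c\neq0$, then
\begin{equation}\label{eq:ergodic}
\frac1R\int_0^Rf(D_{e^{cr}}X)\,dr\ \overset{R\to\infty}{\longrightarrow}\ \E f(X)\quad\text{in }L^1.
\end{equation}

\subsection{Two bridges with the same law}

\begin{lem}\label{lem:bridge}
For $0<a<b$, the following two processes, indexed by $t\in(a,b)$, have the same law:
\begin{align*}
P_t&=X_t-X_a-(X_b-X_a)\left(\frac{t-a}{b-a}\right)^p,\\
Q_t&=X_t-\frac{t^p}{b^p}X_b-\left(X_a-\frac{a^p}{b^p}X_b\right)\left(\frac{b-t}{b-a}\right)^p.
\end{align*}
\end{lem}

\begin{proof}
As processes in $t\in(0,b)$, by stationarity of the increments of $\widetilde X$,
\begin{equation}\label{eq:bridge}
X_t-\frac{t^p}{b^p}X_b=t^p\left(\widetilde X_{1/t}-\widetilde X_{1/b}\right)\eqd t^p\widetilde X_{1/t-1/b}=\left(\frac{b-t}{b}\right)^pX_{bt/(b-t)}.
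\end{equation}
We apply~\eqref{eq:bridge} to the process $X_{a+\cdot}-X_a$, with $b-a$ instead of $b$. We obtain
$$P_t\eqd\left(\frac{b-t}{b-a}\right)^pX_{\tau(t)},\qquad\text{where }\tau(t)=\frac{(b-a)(t-a)}{b-t}.$$
On the other hand, \eqref{eq:bridge} and the stationarity of the increments of $X$ give
$$Q_t\eqd\left(\frac{b-t}{b}\right)^p\left(X_{bt/(b-t)}-X_{ba/(b-a)}\right)\eqd\left(\frac{b-t}{b}\right)^pX_{\lambda\tau(t)},\qquad\text{where }\lambda=\frac{b^2}{(b-a)^2}.$$
We conclude by self-similarity, since $\lambda^H=(b/(b-a))^p$.
\end{proof}

\subsection{A substitute for integrability}

Given a sequence $R_n\to\infty$, we call a function $\phi$ \emph{negligible} if $R_n^{-1}\int_0^{R_n}|\phi(r)|dr\to0$. We say that a pair $(\xi,U)$, made of a random variable and a random vector, is \emph{tame} if, for all $A,\delta>0$:
\begin{itemize}
\item $\E\left[|\xi|\ind_{|U|\leq A}\right]<\infty$,
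\item the function $r\mapsto e^r\,\PP\left(|\xi|>\delta e^r(1+|U|)\right)$ is negligible.
\end{itemize}
A pair is tame as soon as $\xi$ is integrable. It remains tame if we multiply $\xi$ by a constant, apply an invertible linear map to $U$, or add coordinates to $U$. By a translation of $r$ for $\delta<1$, and by monotonicity for $\delta>1$, it is enough to check the second condition for $\delta=1$.

\begin{lem}\label{lem:tame}
The sequence $(R_n)$ can be chosen so that, for almost every triple $0<t_1<t_2<t_3$, the pair
$$\xi=X_{t_1},\qquad U=(X_{t_2}-X_{t_1},X_{t_3}-X_{t_1})$$
is tame, as well as the same pair built from $\widetilde X$.
\end{lem}

\begin{proof}
We use the coordinates $c=1/t_3>0$ and $d_j=1/t_j-c$ for $j=1,2$, so that $d_1>d_2>0$. We let $c$ vary in a compact interval $I$ and $d=(d_1,d_2)$ in a compact set. The constants below only depend on these two sets and on $p$. Let
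$$V_j=\widetilde X_{c+d_j}-\widetilde X_c=(c+d_j)^pX_{t_j}-c^pX_{t_3},\qquad v_j=(c+d_j)^p-c^p,\qquad\rho(c)=v_2/v_1.$$
The law of $(V_1,V_2)$ does not depend on $c$. Moreover $V_j=v_j\xi+O(|U|)$, so that
\begin{equation}\label{eq:cone}
|\xi|\leq C(|V_1|+|U|),\qquad|V_2-\rho(c)V_1|\leq C|U|.
\end{equation}
Since $v_j=p\int_0^{d_j}(c+u)^{p-1}du$, we have $\partial_c\ln\rho=(p-1)(m_2-m_1)$, where $m_j$ is the mean of $1/(c+u)$ on $[0,d_j]$ for the weight $(c+u)^{p-1}$. As $m_2>m_1$ and $p\neq1$, the derivative of $\rho$ is bounded away from zero. Hence, for all real $w_1\neq0$, $w_2$, and $\ell>0$,
\begin{equation}\label{eq:leb}
\operatorname{Leb}\{c\in I:|w_2-\rho(c)w_1|\leq\ell\}\leq C'\ell/|w_1|.
\end{equation}
\begin{itemize}
\item By~\eqref{eq:cone}, $\E[|\xi|\ind_{|U|\leq A}]\leq CA+C\,\E[|V_1|\ind_{|V_2-\rho(c)V_1|\leq CA}]$. The law of $(V_1,V_2)$ being free of $c$, Fubini's theorem and~\eqref{eq:leb} show that the integral of this quantity over $c\in I$ is $O(A)$. This gives the first condition almost everywhere.
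\item Let $K\geq2C$. On the event $|\xi|>K(1+|U|)$, \eqref{eq:cone} gives $|V_1|\geq K(1+|U|)/(2C)$. Therefore $|V_1|\geq K/(2C)$ and $|V_2-\rho(c)V_1|\leq2C^2|V_1|/K$. In the same way as above,
$$\int_IK\,\PP\left(|\xi|>K(1+|U|)\right)dc\leq2C^2C'\,\PP\left(d_1^H|X_1|\geq\frac K{2C}\right),$$
which tends to zero when $K\to\infty$, uniformly in $d$.
\end{itemize}
Consequently, $R^{-1}\int_0^Re^r\PP(|\xi|>e^r(1+|U|))dr$ tends to zero in $L^1_{\mathrm{loc}}$ as a function of the triple. The same holds for $\widetilde X$. A diagonal extraction gives a sequence $(R_n)$ along which both convergences hold almost everywhere.
\end{proof}

We fix this sequence for the rest of the proof.

\subsection{Integration by parts}

If $\xi$ and $\xi'$ are formal linear combinations of values of $X$, we write $\langle\xi,\xi'\rangle$ for the covariance of the same combinations of values of $B$. For a vector $U$, $\langle\xi,U\rangle$ is the vector of the $\langle\xi,U_j\rangle$. The next lemma establishes Stein's identity~\cite{Stein} for two families of pairs.

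\begin{lem}\label{lem:stein}
There is a constant $\kappa\in\R$ with the following property. Let $0<x<t_1<\dots<t_n$, and let $(\xi,U)$ be one of the two pairs
\begin{align}
&\left(X_x,\ (X_{t_j}-X_x)_{j\leq n}\right),\label{eq:pairA}\\
&\left(X_x-(x/t_1)^pX_{t_1},\ (X_{t_j})_{j\leq n}\right).\label{eq:pairB}
\end{align}
If $(\xi,U)$ is tame, then, for every compactly supported $C^1$ function $F$,
\begin{equation}\label{eq:stein}
\E[\xi F(U)]=\kappa\,\langle\xi,U\rangle\cdot\E[\nabla F(U)].
\end{equation}
For $n=3$, both pairs are tame for almost every $(x,t_1,t_2,t_3)$.
\end{lem}

\begin{proof}
We begin with the pair~\eqref{eq:pairA}. By self-similarity, we may take $x=1$. Let $\gamma(t)=\frac12(t^p-1-(t-1)^p)$, so that $\langle\xi,U\rangle$ is the vector $g=(\gamma(t_j))_j$. Since $p\neq1$, we have $\gamma(t)\neq0$ for $t>1$.
\begin{itemize}
\item \emph{A reference pair.} By Lemma~\ref{lem:tame} and self-similarity, we can fix once and for all $1<u_1<u_2$ such that $(\widetilde X_1,(\widetilde X_{u_k}-\widetilde X_1)_{k=1,2})$ is tame. For $r>0$, we set $\eps=e^{-r}$, $L=\eps^{-1/H}$, and
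$$X^L_u=\eps u^pX_{L/u}=(JD_LX)_u,\qquad\eta=X^L_1=\eps X_L,\qquad W=(X^L_{u_k}-\eta)_{k=1,2}.$$
The process $X^L$ has the law of $\widetilde X$. So $(\eta,W)$ is tame and its law does not depend on $r$. Let $g'=(\gamma(u_k))_k\neq0$. We fix a compactly supported $C^1$ function $G$ such that $\E[g'\cdot\nabla G(W)]\neq0$, for instance $\tanh(g'\cdot w)$ multiplied by a sufficiently dilated cutoff function. We define
$$\kappa=\frac{\E[\eta G(W)]}{\E[g'\cdot\nabla G(W)]}.$$

\item \emph{Expansion of the bridges.} We use Lemma~\ref{lem:bridge} with $a=1$ and $b=L$, at the times $t_j$ and $L/u_k$, which belong to $(1,L)$ for large $r$. Since $L^{-p}=\eps^2$, we have exactly
\begin{align*}
P_t&=X_t-\xi-(\eps\eta-\eps^2\xi)(t-1)^p(1-1/L)^{-p},\\
Q_t&=X_t-\eps\eta t^p-(\xi-\eps\eta)\left(\tfrac{L-t}{L-1}\right)^p,\\
\eps u^pP_{L/u}&=X^L_u-\eps\xi u^p-(\eta-\eps\xi)\left(\tfrac{L-u}{L-1}\right)^p,\\
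\eps u^pQ_{L/u}&=X^L_u-\eta-(\eps\xi-\eps^2\eta)(u-1)^p(1-1/L)^{-p}.
\end{align*}
As $H<1$, we have $1/L=o(\eps)$. With $V=(U,W)$ and $\zeta=(\xi,\eta)$, Lemma~\ref{lem:bridge} thus gives
\begin{equation}\label{eq:perturb}
V+\eps M_r\zeta\eqd V+\eps M'_r\zeta,
\end{equation}
where $M_r$ and $M'_r$ are deterministic matrices, whose limits $M$ and $M'$ as $r\to\infty$ are given by
$$M\zeta=-\left(\eta(t_j-1)^p;\ \xi(u_k^p-1)\right),\qquad M'\zeta=-\left(\eta(t_j^p-1);\ \xi(u_k-1)^p\right).$$
In particular, $(M-M')\zeta=2(\eta g;-\xi g')$.

\item \emph{Linearization.} Let $\Xi(u,w)=F(u)G(w)$, supported in a ball of radius $A_0$ centred at the origin, and let $A=2A_0+1$. We claim that the function
\begin{equation}\label{eq:remainder}
r\mapsto\E\left[\frac{\Xi(V+\eps M_r\zeta)-\Xi(V)}{\eps}-\nabla\Xi(V)\cdot M\zeta\right]
\end{equation}
is negligible. Only large values of $r$ matter.

On the event $|V|\leq A$, the integrand is bounded by $C|\zeta|\left(\omega(C\eps|\zeta|)+|M_r-M|\right)$, where $\omega$ is the modulus of continuity of $\nabla\Xi$, which is bounded. The variables $|\zeta|\ind_{|V|\leq A}$ are uniformly integrable in $r$, because they are dominated by $|\xi|\ind_{|U|\leq A}+|\eta|\ind_{|W|\leq A}$. The contribution of this event thus tends to zero.

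On the event $|V|>A$, the integrand is bounded by $\eps^{-1}\sup|\Xi|$. It vanishes unless $|V+\eps M_r\zeta|\leq A_0$, which requires $\eps|M_r\zeta|>(1+|V|)/2$. For some fixed $\delta>0$, the contribution of this event is thus at most
$$e^r\sup|\Xi|\left[\PP\left(|\xi|>\delta e^r(1+|U|)\right)+\PP\left(|\eta|>\delta e^r(1+|W|)\right)\right],$$
which is negligible by tameness. This proves the claim. It also holds with $M'_r$ and $M'$.

\item \emph{Separation of the scales.} We subtract the two versions of~\eqref{eq:remainder} and use~\eqref{eq:perturb}. We find that
$$r\mapsto\E\left[\eta G(W)\;g\cdot\nabla F(U)\right]-\E\left[\xi F(U)\;g'\cdot\nabla G(W)\right]$$
is negligible. Here $g\cdot\nabla F(U)$ is bounded, $\xi F(U)$ is integrable, and neither depends on $r$. By~\eqref{eq:ergodic}, the averages in $r$ of $\eta G(W)$ converge in $L^1$ to their expectation, and those of $g'\cdot\nabla G(W)$ converge to their expectation in probability while remaining bounded. Therefore
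$$\E[\eta G(W)]\;\E[g\cdot\nabla F(U)]=\E[\xi F(U)]\;\E[g'\cdot\nabla G(W)],$$
which is~\eqref{eq:stein} for the pair~\eqref{eq:pairA}.

\item \emph{The second pair.} By~\eqref{eq:reverse}, with the roles of $X$ and $\widetilde X$ exchanged, the process $X'_s=\widetilde X_{1/x-s}-\widetilde X_{1/x}$ has the law of $X$ on $[0,1/x]$. This is also true when $X=B$, so the brackets are the same whether we compute them through $X'$ or through $X$. Let $s_j=1/x-1/t_j$ for $j\leq n$ and $s_{n+1}=1/x$. Then, for $2\leq j\leq n$,
$$X'_{s_1}=\frac{X_{t_1}}{t_1^p}-\frac{X_x}{x^p},\qquad X'_{s_j}-X'_{s_1}=\frac{X_{t_j}}{t_j^p}-\frac{X_{t_1}}{t_1^p},\qquad X'_{s_{n+1}}-X'_{s_1}=-\frac{X_{t_1}}{t_1^p}.$$
Hence~\eqref{eq:pairB} is obtained from a pair of the type~\eqref{eq:pairA} for $X'$, by multiplying the first component by $-x^p$ and applying an invertible linear map to the second one. These operations are reversible and preserve both tameness and~\eqref{eq:stein}.
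\end{itemize}
The last statement follows from Lemma~\ref{lem:tame}, applied to the triples $(x,t_1,t_2)$ and $(s_1,s_2,s_3)$.
\end{proof}

\subsection{Finiteness of the variance}

\begin{lem}\label{lem:var}
We have $\E X_1^2<\infty$.
\end{lem}

\begin{proof}
For $t_1<t_2<t_3$, let $U=(X_{t_2}-X_{t_1},X_{t_3}-X_{t_1})$. By Fubini's theorem, we can fix this triple so that, for almost every $x\in(0,t_1)$:
\begin{itemize}
\item the pairs~\eqref{eq:pairA} and~\eqref{eq:pairB} satisfy~\eqref{eq:stein}, by Lemma~\ref{lem:stein};
\item $X_{t_1}$ and $X_{t_1}-X_x$, hence also $X_x$, are integrable on every event $\{|U|\leq A\}$, by Lemma~\ref{lem:tame} for the triples $(t_j)$ and $(t_j-x)$ and by stationarity of the increments.
\end{itemize}
We only consider such values of $x$. Let $V=(X_{t_1},U)$ and $V^x=(X_{t_1}-X_x,U)$. These are invertible linear images of the vectors in~\eqref{eq:pairB} and~\eqref{eq:pairA} respectively. Let $\psi=\tanh$, let $\chi$ be a compactly supported $C^1$ function with $\E[\chi(U)^2]>0$, and let $F(y,u)=\psi(y)\chi(u)^2$. By a cutoff in $y$ and dominated convergence, \eqref{eq:stein} holds for this function. With $c_x=\langle X_x,V\rangle=O(x^H)$, the two identities give, as $x\to0$,
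\begin{align*}
\E[X_xF(V)]&=\kappa\,c_x\cdot\E[\nabla F(V)]+O(x^p),\\
\E[X_xF(V^x)]&=\kappa\,c_x\cdot\E[\nabla F(V^x)]+O(x^p).
\end{align*}
Let $\Delta=\psi(X_{t_1})-\psi(X_{t_1}-X_x)$. The difference of the left-hand sides is the finite number $I(x)=\E[X_x\Delta\,\chi(U)^2]$. Since $0<\psi'\leq1$, we have $\Delta^2\leq X_x\Delta$. Since $\psi'=1-\psi^2$, we have $|\nabla F(V)-\nabla F(V^x)|\leq C|\Delta\,\chi(U)|$. The Cauchy-Schwarz inequality then gives
$$0\leq I(x)\leq Cx^H\sqrt{I(x)}+Cx^p,$$
so that $I(x)\leq C'x^p$.

Let $N_x=x^{-H}X_x=(D_xX)_1$. We have $X_x\Delta=X_x^2\int_0^1\psi'(X_{t_1}-sX_x)ds$, and $X_x\to0$ in probability. For every $K>0$, it follows that
$$C'\geq x^{-p}I(x)\geq\E\left[\min(N_x^2,K)\,\psi'(X_{t_1})\chi(U)^2\right]+o(1).$$
We take $x=e^{-r}$, average in $r$, and use~\eqref{eq:ergodic}. We get $\E[\min(X_1^2,K)]\;\E[\psi'(X_{t_1})\chi(U)^2]\leq C'$. The second factor is positive and $C'$ does not depend on $K$, so we conclude by letting $K\to\infty$.
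\end{proof}

\subsection{Identification of the law}

By Lemma~\ref{lem:var}, all the pairs~\eqref{eq:pairA} and~\eqref{eq:pairB} are tame. By a cutoff, \eqref{eq:stein} extends to all $C^1$ functions with a bounded gradient. For a linear function, it gives $\E[X_1(X_2-X_1)]=\kappa(2^{p-1}-1)$. Self-similarity and the stationarity of the increments show that this expectation also equals $(2^{p-1}-1)\E X_1^2$. As $p\neq1$, we get $\kappa=\E X_1^2$.

Let $0<t_1<\dots<t_n$ and $a_1,\dots,a_n\in\R$. We set $\Lambda=\sum_ja_jX_{t_j}$, $m=\sum_ja_j$, $\Phi=\E[e^{i\Lambda}]$, and, for $0<x\leq t_1$,
$$\Gamma(x)=\E\left[X_xe^{i\Lambda}\right]-i\kappa\langle X_x,\Lambda\rangle\Phi.$$
\begin{itemize}
\item Equation~\eqref{eq:stein} for the pair~\eqref{eq:pairB} reads $\Gamma(x)=(x/t_1)^p\,\Gamma(t_1)$.
\item For the pair~\eqref{eq:pairA}, it reads
$$\E\left[X_xe^{i\Lambda-imX_x}\right]=i\kappa\left(\langle X_x,\Lambda\rangle-mx^p\right)\E\left[e^{i\Lambda-imX_x}\right].$$
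When $x\to0$, the last expectation is $\Phi+O(x^H)$ and its factor is $O(x^p+x)$, by~\eqref{eq:cov}. Since $1+H>p$, replacing this expectation by $\Phi$ costs $o(x^p)$. Hence
$$\Gamma(x)=\E\left[X_x\left(1-e^{-imX_x}\right)e^{i\Lambda}\right]-i\kappa mx^p\Phi+o(x^p).$$
\end{itemize}
The variable $N_x=x^{-H}X_x$ has the law of $X_1$, so $x^{-p}X_x(1-e^{-imX_x})-imN_x^2$ tends to zero in $L^1$ by dominated convergence. Combining the two identities, we obtain
$$t_1^{-p}\,\Gamma(t_1)=im\,\E\left[(N_x^2-\kappa)e^{i\Lambda}\right]+o(1).$$
We take $x=e^{-r}$ and average in $r$. By~\eqref{eq:ergodic} and $\kappa=\E X_1^2$, we get $\Gamma(t_1)=0$.

This means that $\partial\Phi/\partial a_1=-\kappa\langle X_{t_1},\Lambda\rangle\Phi$, so that $\Phi\exp(\kappa\langle\Lambda,\Lambda\rangle/2)$ does not depend on $a_1$. We may therefore set $a_1=0$, and an induction on $n$ gives $\Phi=\exp(-\kappa\langle\Lambda,\Lambda\rangle/2)$. Thus $X\eqd\sqrt\kappa\,B$, which ends the proof of Theorem~\ref{th:rigid}.\qed

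\section{Proof of Theorem~\ref{th:half}}\label{app:half}

\subsection{From the half-line to the whole line}

If~\eqref{eq:global} holds, its restriction to negative times gives $(\widetilde X_t)_{t>0}\eqd(-X_{-t})_{t>0}$, so $\widetilde X$ has stationary increments.

Conversely, assume that $\widetilde X$ has stationary increments. We set $\mathcal X(x,y)=yX_{x/y}$ for $y\neq0$, and $\mathcal X(x,0)=0$. Since $|\mathcal X(x,y)|$ has the law of $|xy|^{1/2}|X_1|$, this field is continuous in probability on the whole plane. For a finite family $\mathbf v$ of non-zero vectors $v_j=(x_j,y_j)$ such that $\sum_jv_j=0$, let $\mathcal N(\mathbf v)$ be the law of $\sum_j\mathcal X(v_j)$. We call $\mathbf v$ regular if no $y_j$ vanishes. For a regular family, $\mathcal N(\mathbf v)$ is unchanged by the following maps:
\begin{itemize}
\item $(x,y)\mapsto(x+sy,y)$, because $\sum_jy_j=0$ and $X$ has stationary increments;
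\item $(x,y)\mapsto(\lambda x,y/\lambda)$ with $\lambda>0$, by self-similarity;
\item $(x,y)\mapsto(x,y+sx)$, provided that all the $x_j/y_j$ are positive and $|s|$ is small. Indeed, $\mathcal X(x,y)=x\widetilde X_{y/x}$ when $xy>0$, and $\sum_jx_j=0$.
\end{itemize}
Every $g\in SL_2(\R)$ close to the identity is a product of three such maps close to the identity. So $\mathcal N(g\mathbf v)=\mathcal N(\mathbf v)$ for $g$ close to the identity, when all the $x_j/y_j$ are positive. By conjugation with a map of the first kind, this holds for every regular family.

Let now $\mathbf v$ be regular or not, and let $g_\varphi$ be the rotation of angle $\varphi$. The family $g_\varphi\mathbf v$ is regular except for finitely many $\varphi\in[0,\pi/2]$. The map $\varphi\mapsto\mathcal N(g_\varphi\mathbf v)$ is continuous, and locally constant outside this finite set. It is therefore constant.

Given non-zero reals $t_j$ and $a_j$, we take the vectors $a_j(t_j,1)$. We complete them with a horizontal and a vertical vector, if needed, so that the sum is zero. The field $\mathcal X$ vanishes on both axes. Comparing $\varphi=0$ with $\varphi=\pi/2$, we find that $\sum_ja_jX_{t_j}$ and $\sum_ja_jt_jX_{-1/t_j}$ have the same law. This is~\eqref{eq:global}.

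\subsection{The correspondence}

We write $\|\cdot\|$ for the norm of $L^1(\PP)$, and $\Psi^*(z)=z^{-3}\Psi(-1/z)$.
\begin{itemize}
\item \emph{From $\Psi$ to $X$.} The invariance under translations and dilations gives $\|\Psi(z)\|=C(\im z)^{-3/2}$. Cauchy's formula then gives $\|\Psi^{(k)}(z)\|\leq C_k(\im z)^{-3/2-k}$. For $\im z\geq0$, let
$$h_\Psi(z)=\int_0^\infty y\left[\Psi(iy)-\Psi(z+iy)\right]dy.$$
The norm of the integrand is at most $C\min(y^{-1/2},|z|y^{-3/2})$. As a function with values in $L^1$, $h_\Psi$ is thus continuous on the closed half-plane and holomorphic inside, with $\|h_\Psi(z)\|\leq C|z|^{1/2}$. An integration by parts gives $h_\Psi''=\Psi$. Moreover:
\begin{equation}\label{eq:unique}
h_\Psi\text{ is the only holomorphic }h\text{ such that }h''=\Psi\text{ and }\sup_{y>0}y^{-1/2}\|h(iy)\|<\infty,
\end{equation}
because no non-zero affine function satisfies this bound.

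Let $X_t=\re h_\Psi(t)$. The processes $X_{s+t}-X_s$ and $\lambda^{-1/2}X_{\lambda t}$ are those associated with $\Psi(z+s)$ and $\lambda^{3/2}\Psi(\lambda z)$, so they have the law of $X$. The second derivative of $zh_\Psi(-1/z)$ is $\Psi^*$, and~\eqref{eq:unique} gives $h_{\Psi^*}(z)=zh_\Psi(-1/z)$. The process associated with $\Psi^*$ is therefore $tX_{-1/t}$, which proves~\eqref{eq:global}.

\item \emph{From $X$ to $\Psi$.} Since $\|X_t\|=C|t|^{1/2}$, the formula
$$h^X(z)=\frac1{i\pi}\int_\R X_t\left(\frac1{t-z}-\frac1t\right)dt$$
defines a random holomorphic function, with $\|h^X(iy)\|\leq Cy^{1/2}$. Its real part is the Poisson integral of $X$. Its second derivative is the function $\Psi$ of~\eqref{eq:eichler}, and $\|\Psi(i)\|<\infty$. Replacing $X_t$ by $X_{s+t}-X_s$ changes $\Psi(z)$ into $\Psi(z+s)$, since $\int_\R(t-z)^{-3}dt=0$. Replacing $X_t$ by $tX_{-1/t}$ changes $\Psi$ into $\Psi^*$, by the substitution $t\mapsto-1/t$. The corresponding matrices generate $SL_2(\R)$, so $\Psi$ is invariant of weight $3$.

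\item \emph{The two maps are reciprocal.} If we start from $X$, then $h_\Psi=h^X$ by~\eqref{eq:unique}. The Poisson integral of $X$ tends to $X_t$ in $L^1$ at each real $t$, so $\re h_\Psi(t)=X_t$. If we start from $\Psi$, the function $\re(h_\Psi-h^X)$, with values in $L^1$, is harmonic, continuous up to the real axis, zero on this axis, and of norm $O(|z|^{1/2})$. We pair it with any bounded random variable and apply the Schwarz reflection and Liouville's theorem for harmonic functions of sublinear growth. We find that it vanishes. Hence $h_\Psi-h^X$ is constant and $(h^X)''=\Psi$.\qed
\end{itemize}

\end{document}
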